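# SMOOTH REGRESSION ESTIMATORS AND THE MINIMAX RISK OF LIPSCHITZ REGRESSION UNDER LOG-CONCAVE DESIGNS

Claude

*Autonomous unpublished manuscript*

> Let $X$ be a Hilbert-space-valued covariate with unknown log-concave law, and let $\alpha(x)=E(Y\mid X=x)$ be bounded and Lipschitz. The functional from which Cristóbal Cristóbal, Faraldo Roca and González Manteiga derived ridge regression is minimized here over all functions, with a separate weight on its ridge term. If the covariance eigenvalues of $X$ are of order $j^{-a}$, $a>1$, the resulting estimator has mean integrated squared error $O((\log n)^{-a-1})$. With normal errors this is the minimax rate for every such design. If moreover $X$ is Gaussian with eigenvalues asymptotic to $\lambda j^{-a}$, the exact minimax constant is found, and no local average whose weights ignore the responses attains the rate. For strongly log-concave designs in $R^p$, the same estimator reaches any fixed accuracy with a sample size polynomial in $p$.

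*AMS 2020 subject classifications.* Primary 62G08; secondary 62C20, 62J07, 62R10.

*Key words and phrases.* Functional data, kernel smoothing, log-concave design, minimax risk, ridge regression.

## 1. Introduction and statement of the results.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has law $\mu$ on a separable Hilbert space $H$, $E\|X\|^2<\infty$ and $Y=\alpha(X)+\varepsilon$. The error $\varepsilon$ is independent of $X$, with mean $0$ and variance $\sigma^2$. We assume that $\alpha$ belongs to the class $\mathcal H$ of functions with

$$|\alpha(x)|\le B,\qquad |\alpha(x)-\alpha(y)|\le L\|x-y\|^\gamma,$$

where $0<\gamma\le1$. An estimator $\hat\alpha$ is judged by its risk

$$R(\hat\alpha,\alpha)=E\|\hat\alpha-\alpha\|_\mu^2=E\int(\hat\alpha-\alpha)^2\,d\mu. \tag{1.1}$$

For $H=R^p$, Cristóbal Cristóbal, Faraldo Roca and González Manteiga (1987) fitted a linear function $g$ by minimizing $\int(\hat\alpha_n-g)^2\hat f_n\,dx$, where $\hat\alpha_n$ and $\hat f_n$ are nonparametric estimators of $\alpha$ and of the density of $X$. They called the minimizers smooth regression estimators, showed that ridge estimators are among them, and suggested looking for better estimators elsewhere in the class.

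Take the normal kernel with window $h$. Let $Kg(x)$ and $Vg(x)$ be the mean and variance of $g(x+hZ)$, with $Z$ standard normal. Up to a term free of $g$, their functional is the case $\kappa=1$ of

$$\frac1n\sum_i\{Y_i-Kg(X_i)\}^2+\frac\kappa n\sum_iVg(X_i),\qquad 0<\kappa\le1. \tag{1.2}$$

For $g(x)=x\beta$ the second term is the ridge penalty $\kappa h^2\|\beta\|^2$ [see also Bishop (1995)], so the window and the weight $\kappa$ cannot be told apart. When $g$ ranges over all functions they play different parts. The purpose of this article is to show that a wide window with a small weight solves a minimax problem that ordinary kernel smoothing does not.

To estimate $\alpha(x)$, add the point $(X_0,Y_0)=(x,0)$ to the sample, minimize (1.2) over all $g$, and report $Kg(x)$. This has a closed form that makes sense in any $H$. For $0\le i,j\le n$ put

$$S_{ij}=E_Z\frac{e^{\zeta_{ij}}}{\sum_{l=0}^ne^{\zeta_{il}}},\qquad \zeta_{ij}=\frac{\langle Z,X_j\rangle}{h}-\frac{\|X_i-X_j\|^2}{2h^2},$$

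where $Z$ is standard normal on the span of $X_0,\dots,X_n$. The estimator is

$$\tilde\alpha_n(x)=\sum_{j=1}^nM_{0j}Y_j,\qquad M=S\{(1-\kappa)S+\kappa I\}^{-1}. \tag{1.3}$$

The matrix $S$ is a symmetrized hat matrix of the kind used by Huang and Chen (2008), and its population version appears in Johnson, El Hanchi and Maddison (2023). The added point is a device of Vovk (2001). We analyze it by exchangeability, as in Forster and Warmuth (2002).

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of the covariance of $X$. For $0<v\le\infty$, write $\mu\in\mathcal L(v)$ if, for each $k$, the density of the first $k$ principal components is $\exp\{-|x|^2/(2v)\}$ times a log-concave function. Every log-concave law is in $\mathcal L(\infty)$, and a Gaussian law is in $\mathcal L(\lambda_1)$. A density $f$ on $R^p$ with $-\nabla^2\log f\ge I/v$ is in $\mathcal L(v)$. Put $\ell(r)=v\log(1+r/v)$, with $\ell(r)=r$ if $v=\infty$. The letters $C$ and $c$ denote positive absolute constants.

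**THEOREM 1.4.** *Let $\mu\in\mathcal L(v)$, $n\ge2$ and $\kappa=n^{-1/8}$, and let $h$ satisfy*

$$\sum_j\log(1+\lambda_j/h^2)\le\tfrac1{10}\log n.$$

*Then for every $\alpha\in\mathcal H$,*

$$R(\tilde\alpha_n,\alpha)\le CL^2\left\{\frac{\ell(h^2)}{\log n}\right\}^\gamma+C(B^2+\sigma^2)\,e^{-c(\log n)^{1/4}}.$$

*If instead $\kappa=1$, the bound holds with first term $CL^2h^{2\gamma}$.*

The dimension does not appear in this bound. For fixed $L,B,\sigma$ it has three consequences.

(i) If $\mu$ is log-concave and $\lambda_j=O(j^{-a})$ with $a>1$, one may take $h^2\asymp(\log n)^{-a}$. The risk is then $O((\log n)^{-\gamma(a+1)})$.

(ii) If $H=R^p$ and $\mu\in\mathcal L(1)$, then $\lambda_1\le1$ and one may take $h^2=10p/\log n$. The risk is $O(\{\log(e+p/\log n)/\log n\}^\gamma)$. For $\gamma=1$ and $p\ge2$, a sample of size $p^{O(1/\epsilon)}$ therefore gives risk at most $\epsilon\in(0,1)$.

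(iii) If $\mu$ is merely log-concave on $R^p$ with $\lambda_1\le1$, the same window gives consistency as soon as $\log n/\sqrt p\to\infty$.

When $B$ is known, $h$ can be chosen from the data. Compute (1.3) on half of the sample for $h=2^k$, $|k|\le\log_2n$, truncate at $\pm B$, and keep the fit with least squared error on the other half. This adds at most $CB(B+\sigma)n^{-1/2}\log n$ to the best of their risks. The rate in (i) is thus attained without knowing $\mu$, $a$, $\gamma$ or $L$.

Kernel regression on a functional covariate is usually analyzed through small ball probabilities [Ferraty and Vieu (2006); see Schafgans and Zinde-Walsh (2026) for recent work]. For Gaussian designs with $\lambda_j\asymp j^{-a}$ this gives the rate $(\log n)^{-\gamma(a-1)}$. Mas (2012) obtained lower bounds of this type at a fixed point, and Meister (2016) found the integrated rate for the least favorable design under an entropy condition. Neither result determines (1.1) for a given design. The minimax bounds of Adcock, Maier and Parhi (2025) for Lipschitz operators do concern a given design. They are essentially sharp for exponential decay of the eigenvalues, but leave a gap for polynomial decay.

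Let $R_n^*(\mu)=\inf_{\hat\alpha}\sup_{\alpha\in\mathcal H}R(\hat\alpha,\alpha)$ when $\mu$ is known and the errors are normal, with $L,B,\sigma>0$ fixed. Call $\sum_iw_i(x)Y_i$ a *local average* if the weights depend only on $x,X_1,\dots,X_n$, are nonnegative and have sum at most $1$.

**THEOREM 1.5.** (a) *If $\mu\in\mathcal L(\infty)$ has infinite rank and $D=\lceil\log n\rceil$, then for all large $n$,*

$$R_n^*(\mu)\ge cL^2(\lambda_D/D)^\gamma.$$

*Hence if $\lambda_j\asymp j^{-a}$, $a>1$, then $R_n^*(\mu)\asymp(\log n)^{-\gamma(a+1)}$, and $\tilde\alpha_n$ tuned as in* (i) *attains this rate.*

(b) *If $\mu$ is Gaussian of rank at least $D=\lceil50\log(n+1)\rceil$, every local average satisfies*

$$\sup_{\alpha\in\mathcal H}R(\hat\alpha,\alpha)\ge c\min(B^2,L^2\lambda_D^\gamma).$$

Part (b) covers nonnegative kernel, nearest neighbor and partitioning estimators, for any semimetric and tuning chosen without the responses. When $\lambda_j\asymp j^{-a}$, its rate is attained by (1.3) with $\kappa=1$, which is a local average. The original functional thus yields a rate-optimal local average, and lowering $\kappa$ gains the remaining factor $(\log n)^\gamma$.

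For Gaussian designs we can also find the constant. Put $\eta(u)=u\coth u-\log(2\sinh u)$, which decreases from $\infty$ to $0$ on $(0,\infty)$.

**THEOREM 1.6.** *Let $\gamma=1$.*

(a) *If $\mu$ is Gaussian and $\lambda_j\sim\lambda j^{-a}$ with $\lambda>0$ and $a>1$, then*

$$R_n^*(\mu)\sim\frac{(a+1)I_a^a\,\lambda L^2}{(\log n)^{a+1}},\qquad I_a=\int_0^\infty(2u\tanh u)^{1/a}\frac{u\,du}{\sinh^2u}.$$

(b) *Let $\mu=N(0,I_p)$, where $\log p=o(\log n)$ and $\log n=O(p)$. If $u$ solves $\eta(u)=(\log n)/p$, then*

$$R_n^*(\mu)\sim\frac{4L^2\sinh^2u}{p}\asymp\frac{\log(e+p/\log n)}{\log n}.$$

For example, let $X$ be Brownian motion in $L^2[0,1]$ and $\gamma=1$. The small ball rate is $(\log n)^{-1}$, the best rate for local averages is $(\log n)^{-2}$, and

$$R_n^*\sim\frac{3I_2^2}{\pi^2}\,\frac{L^2}{(\log n)^3},\qquad \frac{3I_2^2}{\pi^2}\approx1.20.$$

For a known Gaussian design, the order of the upper bound already follows from truncating a Hermite expansion [see Adcock, Griebel and Maier (2024)]. Exact constants are also known over ellipsoids of functions of infinitely many variables [Ingster and Stepanova (2011)]. The Lipschitz class is not an ellipsoid, and both halves of Theorem 1.6 need further arguments. The estimator attaining the constant uses knowledge of $\mu$; we claim only the rate for (1.3).

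Part (b) shows that, for $\gamma=1$ and in its range of $n$, the rate in (ii) cannot be improved uniformly over $\mathcal L(1)$. Bizeul and Klartag (2025) obtained the minimax order $\log p/\log n$ in a subexponential range of $n$, assuming that polynomials approximate Lipschitz functions under $\mu$ at the Gaussian rate. Finally, our main lemma shows that every strongly log-concave law has this property.

**THEOREM 1.7.** *Let $H=R^p$ and $\mu\in\mathcal L(v)$ with $v<\infty$. For every $L$-Lipschitz $F$ and every $k\ge1$, some polynomial $P$ of degree less than $k$ satisfies $\|F-P\|_\mu^2\le25vL^2/k$.*

## 2. Proofs.

We use three known facts about log-concave laws on $R^k$.

(F1) If a density is $\exp\{-|x|^2/(2v)\}$ times a log-concave function, with $v<\infty$, then $\operatorname{Var}F\le vE|\nabla F|^2$ for locally Lipschitz $F$ [Brascamp and Lieb (1976)].

(F2) A log-concave vector $U$ with covariance $A$ has Poincaré constant at most $C(\operatorname{tr}A^2)^{1/2}$ [Lee and Vempala (2024)]. Hence $P(|U|>E|U|+y)\le C\exp\{-cy(\operatorname{tr}A^2)^{-1/4}\}$ [Gromov and Milman (1983)].

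(F3) A log-concave density with identity covariance is at most $C_0^k$, where $C_0$ is absolute. This is the functional form of the slicing theorem [Klartag and Lehec (2025)].

All the statements are translation invariant. We therefore take $EX=0$ and identify $x$ with its principal coordinates $(x_j)$. Let $W_r$ be the sequence obtained by adding to the coordinates of $X$ independent Brownian motions at time $r$. Let $\nu$ be the law of $W_{h^2}$, and $P_x$ its conditional law given $X=x$. In any dimension, $Kg(x)$ and $Vg(x)$ now denote the mean and variance of $g$ under $P_x$. The contraction $K:L^2(\nu)\to L^2(\mu)$ has adjoint $K^*\varphi=E[\varphi(X)\mid W_{h^2}]$.

The following lemma says that a function which is almost annihilated by a wide window is almost orthogonal to every Lipschitz function.

**LEMMA 2.1.** *Let $\mu\in\mathcal L(v)$, $\varphi\in L^2(\mu)$ and $q(r)=E\{E[\varphi(X)\mid W_r]^2\}$. Suppose that $q(0)\le A^2$ and $q(s)\le A^2e^{-m}$ for some $s>0$ and some integer $m\ge1$. Then for every $\Lambda$-Lipschitz $F$,*

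$$|\langle\varphi,F\rangle_\mu|\le5A\Lambda\{\ell(s)/m\}^{1/2}+q(s)^{1/2}\|F\|_\mu.$$

**Proof.** (I) We first show that

$$q(r)\le q(0)^{1-\ell(r)/\ell(s)}\,q(s)^{\ell(r)/\ell(s)},\qquad0<r<s. \tag{2.2}$$

For $v=\infty$ this is due to Klartag and Putterman (2023). We follow their computation and retain the curvature term.

Suppose first that the dimension is finite and that $\varphi\ne0$ is bounded. Let $e^{-\Phi_r}$ be the density of $W_r$, and put $\varphi_r(w)=E[\varphi(X)\mid W_r=w]$. The conditional law of $X$ given $W_r=w$ satisfies (F1) with constant $v_r=(1/r+1/v)^{-1}$. Consequently

$$\nabla^2\Phi_r=\frac Ir-\frac{\operatorname{Cov}(X\mid W_r=w)}{r^2}\ge\frac I{r+v}.$$

The central moments of this conditional law are bounded in $w$, locally uniformly in $r>0$. The spatial derivatives of $\varphi_r$, and those of $\Phi_r$ of order at least two, are expressed through conditional cumulants and so are bounded too. As $W_r$ has all moments, the differentiations and integrations by parts below are justified.

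Put $\Box=\partial_r-\frac12\Delta+\nabla\Phi_r\cdot\nabla$. The heat equation gives $\Box\varphi_r=0$ and $\frac d{dr}EG_r(W_r)=E\,\Box G_r(W_r)$. Direct calculation gives

$$\Box\varphi_r^2=-|\nabla\varphi_r|^2,\qquad \Box|\nabla\varphi_r|^2=-|\nabla^2\varphi_r|^2-2\langle\nabla^2\Phi_r\nabla\varphi_r,\nabla\varphi_r\rangle,$$

where tensors carry the Hilbert–Schmidt norm. Thus $q'=-E|\nabla\varphi_r|^2=E\{\varphi_r(\Delta\varphi_r-\nabla\Phi_r\cdot\nabla\varphi_r)\}$. By the integrated Bochner identity and Schwarz' inequality,

$$q''=E(\Delta\varphi_r-\nabla\Phi_r\cdot\nabla\varphi_r)^2+E\langle\nabla^2\Phi_r\nabla\varphi_r,\nabla\varphi_r\rangle\ge\frac{q'^2}q-\frac{q'}{r+v}.$$

Here $q>0$, since normal convolution is injective. It follows that $(1+r/v)q'/q$ is nondecreasing, so $\log q$ is a convex function of $\ell(r)$. Together with $q(r)\le q(0)$, this proves (2.2).

The inequality extends to all of $L^2(\mu)$ by continuity. In infinite dimension, apply it to the conditional expectation of $\varphi$ given the first $k$ coordinates, and let $k\to\infty$ by martingale convergence.

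(II) Applying (F1) to the conditional law gives

$$E\operatorname{Var}[F(X)\mid W_r]\le\Lambda^2v_r\le\Lambda^2\ell(r). \tag{2.3}$$

In infinite dimension, apply this to $F(x_1,\dots,x_k,0,\dots)$, which converges to $F$ in $L^2(\mu)$.

Define $r_k$ by $\ell(r_k)=k\ell(s)/m$ for $0\le k\le m$. Then (2.2) gives $q(r_k)\le A^2e^{-k}$. Since $W_r$ is Markov, $E[\varphi(X)\mid W_{r_k}]$ and $E[F(X)\mid W_{r_k}]$ are reversed martingales for the same filtration. Their increments from $k$ to $k+1$ have $L^2$ norms at most $Ae^{-k/2}$ and, by (2.3), $\Lambda\{(k+1)\ell(s)/m\}^{1/2}$. Increments at different steps are orthogonal, so

$$|\langle\varphi,F\rangle_\mu|\le A\Lambda\{\ell(s)/m\}^{1/2}\sum_{k\ge0}e^{-k/2}\sqrt{k+1}+q(s)^{1/2}\|F\|_\mu.$$

The sum is at most $(1-e^{-1/2})^{-3/2}<5$. □

**Proof of Theorem 1.4.** (I) *Reduction to two terms.* Let $X_0$ be an independent copy of $X$, and let $Q=\bigotimes_jN(0,h^2+\lambda_j)$. By Kakutani's theorem each $P_{X_i}$ has a positive density $\delta_i$ with respect to $Q$. Put $w_j=\delta_j/\sum_l\delta_l$. The Cameron–Martin formula shows that

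$$S_{ij}=Kw_j(X_i)=\int\frac{\delta_i\delta_j}{\sum_l\delta_l}\,dQ.$$

So $S$ is symmetric, nonnegative definite and stochastic. Therefore $0\le M\le I$ and $M\le S/\kappa$.

For $y\in R^{n+1}$ consider the convex functional

$$J(g)=\sum_{i=0}^n\big[\{y_i-Kg(X_i)\}^2+\kappa Vg(X_i)\big].$$

Its derivative at $g=\sum_jz_jw_j$ in the direction $g_1$ is

$$2\sum_i\{(1-\kappa)(Sz)_i+\kappa z_i-y_i\}Kg_1(X_i).$$

This vanishes when $z=\{(1-\kappa)S+\kappa I\}^{-1}y$. The fitted values are thus $My$, as asserted in Section 1, and $|y-My|^2\le J(g)$ for every $g$.

Take $y_i=\alpha(X_i)$ for $0\le i\le n$. By exchangeability,

$$E(My-y)_0^2\le\mathcal A:=\inf_{g\in L^2(\nu)}\{\|\alpha-Kg\|_\mu^2+\kappa EVg(X)\}.$$

Now $\tilde\alpha_n(X_0)-\alpha(X_0)=(My-y)_0-M_{00}y_0+\sum_{j\ge1}M_{0j}\varepsilon_j$. Since $M_{00}^2\le(M^2)_{00}\le M_{00}$, we obtain

$$R(\tilde\alpha_n,\alpha)\le2\mathcal A+(2B^2+\sigma^2)EM_{00}. \tag{2.4}$$

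(II) *The term $EM_{00}$.* Put $d=\frac1{10}\log n$ and $T(x)=\sum_jx_j^2/(h^2+2\lambda_j)$. Integrating coordinate by coordinate,

$$\int\delta_i^2\,dQ=e^{T(X_i)}\prod_j\frac{h^2+\lambda_j}{h(h^2+2\lambda_j)^{1/2}}\le e^{T(X_i)+d/2}.$$

Let $\mathcal I=\{i:T(X_i)\le4d\}$. Since $\sum_l\delta_l\ge(\sum_{i\in\mathcal I}\delta_i^2)^{1/2}$,

$$\sum_{i\in\mathcal I}S_{ii}\le\int\Big(\sum_{i\in\mathcal I}\delta_i^2\Big)^{1/2}dQ\le\{(n+1)e^{9d/2}\}^{1/2}\le(n+1)n^{-1/4}.$$

Next, $T(X)$ is the squared norm of a centered log-concave vector with covariance eigenvalues $\lambda_j/(h^2+2\lambda_j)$. These are at most $1$ and have sum at most $d$. Applying (F2) with $y=\sqrt d$ to finitely many coordinates and passing to the limit gives $P\{T(X)>4d\}\le C\exp(-cd^{1/4})$. By exchangeability again,

$$EM_{00}\le\kappa^{-1}n^{-1/4}+C\exp(-cd^{1/4}).$$

(III) *The term $\mathcal A$.* For $\rho>0$ let $\Lambda=L\rho^{\gamma-1}$ and $F(x)=\inf_y\{\alpha(y)+\Lambda\|x-y\|\}$. Then $F$ is $\Lambda$-Lipschitz, $|F|\le B$ and $|F-\alpha|\le L\rho^\gamma$.

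Let $\varphi=\kappa(KK^*+\kappa I)^{-1}F$ and $g=K^*\varphi/\kappa$. Then $F-Kg=\varphi$ and

$$A^2:=\|F-Kg\|_\mu^2+\kappa\|g\|_\nu^2=\|\varphi\|_\mu^2+\kappa^{-1}\|K^*\varphi\|_\nu^2=\langle\varphi,F\rangle_\mu.$$

In particular $q(0)\le A^2$ and $q(h^2)\le\kappa A^2$.

Let $\kappa=n^{-1/8}$. We may suppose that $n\ge e^8$, since otherwise $\mathcal A\le B^2$ suffices. Lemma 2.1 with $m=\lfloor\frac18\log n\rfloor$ gives

$$A\le5\Lambda\{\ell(h^2)/m\}^{1/2}+B\sqrt\kappa.$$

Take $\rho^2=\ell(h^2)/\log n$. Since $EVg(X)\le\|g\|_\nu^2$,

$$\mathcal A\le2L^2\rho^{2\gamma}+2A^2\le C(L^2\rho^{2\gamma}+\kappa B^2).$$

If $\kappa=1$, then $\mathcal A=E\operatorname{Var}[\alpha(X)\mid W_{h^2}]$. Taking $\rho=h$ and using (2.3) gives $\mathcal A\le4L^2h^{2\gamma}$. In both cases the theorem follows from (2.4). □

To justify the data-driven window, note that for a truncated fit $\hat\alpha$ the excess loss $(\hat\alpha-\alpha)^2-2\varepsilon(\hat\alpha-\alpha)$ has second moment at most $CB^2(B+\sigma)^2$. Its average over the second half of the sample therefore differs from $\|\hat\alpha-\alpha\|_\mu^2$ by at most $CB(B+\sigma)n^{-1/2}$ in mean. It remains to sum over the $O(\log n)$ windows.

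The minimax lower bounds use a stationary Gaussian field as a prior. In high dimension such a field can be made Lipschitz at negligible cost. In the next lemma, $\mu$ and the quantities introduced in the statement may depend on $n$.

**LEMMA 2.5.** *Let $\omega_1,\dots,\omega_D>0$ and $t=\sum_j\omega_j$. Let $\pi_1,\pi_2,\dots$ be the eigenvalues in $L^2(\mu)$ of the kernel*

$$k(x,y)=\exp\Big\{-\frac12\sum_{j\le D}\omega_j(x_j-y_j)^2\Big\}.$$

*Suppose that $t\to\infty$ and $\theta:=\max_j\omega_j/t\to0$. Suppose also that $\sum_i\pi_i1\{\pi_i>1/N\}\to0$ for some $N$ with $N/n\to\infty$. Then $\liminf t^\gamma R_n^*(\mu)\ge L^2/16$. If $\gamma=1$, then $\liminf tR_n^*(\mu)\ge L^2$.*

**Proof.** (I) Let $G$ be the smooth centered Gaussian field on $R^D$ with covariance $k$. Fix $A,\epsilon>0$, let $G_A$ be $G$ truncated at $\pm A$, and put

$$\Lambda=(1+\epsilon)\sqrt t,\qquad F(x)=\inf_y\{G_A(y)+\Lambda|x-y|\}.$$

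Then $F$ is $\Lambda$-Lipschitz and $|F|\le A$. Moreover $F(x)=G_A(x)$ whenever $|\nabla G|\le\Lambda$ on the ball of radius $\rho=2A/\sqrt t$ about $x$, because points outside that ball cannot lower the infimum. We show that this event has probability tending to $1$. By stationarity, take $x=0$.

Consider $\Gamma(y,z)=\langle z,\nabla G(y)\rangle$ for $|y|\le\rho$ and $|z|\le1$. Write $|y|_\omega^2=\sum_j\omega_jy_j^2$, and let $\zeta,\zeta'$ be independent $N(0,\operatorname{diag}(\omega_j))$ vectors. The spectral representation of $G$ gives

$$\begin{aligned}E\{\Gamma(y,z)-\Gamma(y',z')\}^2&=E\big|\langle z,\zeta\rangle e^{i\langle y,\zeta\rangle}-\langle z',\zeta\rangle e^{i\langle y',\zeta\rangle}\big|^2\\&\le\big(|z-z'|_\omega+\sqrt{3\theta t}\,|y-y'|_\omega\big)^2\\&\le(1+\sqrt\theta)\big(|z-z'|_\omega^2+3t\sqrt\theta\,|y-y'|_\omega^2\big).\end{aligned}$$

Compare $\Gamma$ with $(1+\sqrt\theta)^{1/2}\{\langle z,\zeta\rangle+(3t\sqrt\theta)^{1/2}\langle y,\zeta'\rangle\}$ by the Sudakov–Fernique inequality. This yields

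$$E\sup\Gamma\le\sqrt t\,(1+\sqrt\theta)^{1/2}(1+2\sqrt3A\theta^{1/4})=\{1+o(1)\}\sqrt t.$$

Also $\operatorname{Var}\sup\Gamma\le\sup\operatorname{Var}\Gamma\le\theta t$. Hence $P(\sup\Gamma>\Lambda)\to0$, and

$$(E\|F-G\|_\mu^2)^{1/2}\le\tau_A+o(1),\qquad \tau_A^2=E(|G(0)|-A)_+^2.$$

(II) Put $\alpha=bF$ with $b=L(2A)^{\gamma-1}\Lambda^{-\gamma}$. Since $\min(2A,\Lambda r)\le(2A)^{1-\gamma}(\Lambda r)^\gamma$ and $b\to0$, we have $\alpha\in\mathcal H$ for large $n$. Comparison with the model $\alpha=0$ shows that the mutual information between $G$ and the sample $\mathcal D$ is at most $nB^2/(2\sigma^2)$.

Write $G=\sum_i\sqrt{\pi_i}\,Z_i\psi_i$, with the $\psi_i$ orthonormal in $L^2(\mu)$ and the $Z_i$ independent standard normal. A law with mean vector $z$ has Kullback–Leibler divergence at least $|z|^2/2$ from the standard normal law. Hence $\sum_iE\{E[Z_i\mid\mathcal D]^2\}\le nB^2/\sigma^2$, and

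$$E\|E[G\mid\mathcal D]\|_\mu^2\le\sum_i\pi_i1\{\pi_i>1/N\}+\frac{nB^2}{N\sigma^2}\to0.$$

As $E\|G\|_\mu^2=1$, every estimator of $G$ has Bayes risk at least $1-o(1)$. By the triangle inequality, $R_n^*(\mu)\ge b^2\{1-\tau_A-o(1)\}^2$. For the first assertion take $A=1$, for which $\tau_A<1/2$, and let $\epsilon\to0$. For the second let $A\to\infty$ as well. □

**Proof of Theorem 1.5.** Write $\xi_j(x)=x_j/\sqrt{\lambda_j}$ and $\xi=(\xi_1,\dots,\xi_D)$.

(a) Take $\omega_j=C_1/\lambda_D$ for $j\le D$, where $C_1=\pi e^4C_0^2$. Then $t=C_1D/\lambda_D$ and $\theta=1/D$. By (F3),

$$\sum_i\pi_i^2=Ek(X_1,X_2)^2\le Ee^{-C_1|\xi(X_1)-\xi(X_2)|^2}\le C_0^D(\pi/C_1)^{D/2}=e^{-2D}\le n^{-2}.$$

Since $\sum_i\pi_i1\{\pi_i>1/N\}\le N\sum_i\pi_i^2$, Lemma 2.5 applies with $N=n^{3/2}$. The matching upper bound follows from Theorem 1.4, because $\sum_j\log(1+j^{-a}h^{-2})=O(h^{-2/a})$.

(b) Let $f_j=\sin\xi_j$ and $\hat f_j(x)=\sum_iw_i(x)f_j(X_i)$, and let $X$ be independent of the sample. Each $U_i=\sum_{j\le D}f_j(X)f_j(X_i)$ is a sum of independent centered variables in $[-1,1]$. By Hoeffding's lemma,

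$$\sum_{j\le D}Ef_j(X)\hat f_j(X)\le E\max(0,U_1,\dots,U_n)\le\{2D\log(n+1)\}^{1/2}\le D/5.$$

Since $Ef_j(X)^2=(1-e^{-2})/2>0.43$, some $j\le D$ has $E\|\hat f_j-f_j\|_\mu^2\ge0.43-2/5=0.03$. The function $\min(B,L\lambda_D^{\gamma/2}/2)f_j$ lies in $\mathcal H$, and the errors only add to the risk. □

**Proof of Theorem 1.6.** For $b>0$ define $u_j>0$ by $2u_j\tanh u_j=b/\lambda_j$, and put

$$\omega_j=\frac1{4\lambda_j\sinh^2u_j},\qquad t=\sum_j\omega_j,\qquad\mathcal E=\sum_j\eta(u_j),\qquad d=bt=\sum_j\frac{u_j}{\sinh2u_j}.$$

Since $\eta(u)\ge2u/(e^{2u}-1)\ge u/\sinh2u$, we have $d\le\mathcal E$. Let $b$ depend on $n$ in such a way that

$$t\to\infty,\qquad d\to\infty,\qquad\log t=O(\log d),\qquad\sum_j\frac{u_j^2}{\sinh^2u_j}=o(\mathcal E^2). \tag{2.6}$$

We prove that (I) $\liminf tR_n^*\ge L^2$ if $\limsup(\log n)/\mathcal E<1$, and that (II) $\limsup tR_n^*\le L^2$ if $\liminf(\log n)/\mathcal E>1$. The two cases of the theorem are then deduced in (III).

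In case (b) let $D=p$. In case (a) choose $D$ so large that $\lambda_{D+1}<1/t$ and that truncating the series for $t$, $\mathcal E$ and $d$ at $D$ changes each by $o(1)$.

We use Mehler's formula in the following form. For $z,w>0$, the operator on $L^2(R)$ with kernel

$$(4\pi z)^{-1/2}\exp\left\{-\frac{(x^2+y^2)\cosh w-2xy}{4z}\right\} \tag{2.7}$$

has eigenvalues $e^{-(k+1/2)w}$, $k\ge0$; changing $z$ merely rescales the variable. Identify $L^2(N(0,1))$ with $L^2(R)$ through multiplication by the square root of the density. For $z=\sinh w$ the operator is then $e^{-w(\mathcal N+1/2)}$, where $\mathcal N$ multiplies the $k$th Hermite polynomial by $k$.

(I) In the variable $\xi_j$, the $j$th factor of the kernel in Lemma 2.5 is proportional to (2.7) with

$$\cosh w=1+\frac1{2\lambda_j\omega_j}=\cosh2u_j.$$

It has trace $1$, so its eigenvalues are $(1-e^{-2u_j})e^{-2u_jk}$, $k\ge0$. Thus $(\pi_i)$ is a product of geometric distributions. If $i$ is drawn from it, then $-\log\pi_i$ has mean $\sum_{j\le D}\eta(u_j)$ and variance $\sum_{j\le D}u_j^2/\sinh^2u_j$.

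Take $N=e^{(1-\epsilon)\mathcal E}$ with $\epsilon>0$ so small that $N/n\to\infty$. By (2.6) and Chebyshev's inequality, $\sum_i\pi_i1\{\pi_i>1/N\}\to0$. Also $\max_j\omega_j/t\le1/(2d)\to0$. Lemma 2.5 now gives (I).

(II) Let $\mathcal N_j$ act on $\xi_j$, and put $\mathcal G=\sum_j\mathcal N_j/\lambda_j$. Let $\Pi$ be the projection onto the Hermite products whose $\mathcal G$-eigenvalue is at most $t$. These involve only the first $D$ coordinates.

The conditional expectation of $\alpha\in\mathcal H$ given finitely many coordinates is $L$-Lipschitz, and the quadratic form of $\mathcal G$ is the mean squared gradient. Hence $\|\mathcal G^{1/2}\alpha\|_\mu\le L$, and so $\|\alpha-\Pi\alpha\|_\mu\le L/\sqrt t$.

We reduce the range of $\Pi$ by discarding functions concentrated on atypical values of $X$. Let $m=\lceil d^{1/4}\rceil$, $w_j=2u_j/m$ and $y_j=b/(m\lambda_j)<w_j$. Define $c_j>0$ by

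$$\cosh w_j=\cosh y_j+\frac{2c_j}m\sinh y_j.$$

The function $e^{-x}\sinh x/x$ is decreasing, and $m(w_j-y_j)=2u_j(1-\tanh u_j)\le1$. Therefore

$$c_j=\frac{m\sinh\frac{w_j+y_j}2\,\sinh\frac{w_j-y_j}2}{\sinh y_j}\le\frac{m(w_j^2-y_j^2)}{4y_j}\,e^{w_j-y_j}\le e^{1/m}\frac{u_j}{\sinh2u_j}.$$

Put $T=\sum_{j\le D}c_j\xi_j^2$ and $d'=e^{1/m}d+d^{3/4}=d+o(d)$. The $c_j$ are bounded and $ET\le e^{1/m}d$, so Bernstein's inequality gives $\mu(T>d')\le e^{-c\sqrt d}$ for large $n$.

Let $\chi$ be multiplication by $1\{T\le d'\}$. Let $\mathcal V$ be the span of the left singular vectors of $\Pi\chi$ with singular value above $e^{-m}$. For $\alpha\in\mathcal H$, (2.6) gives

$$\operatorname{dist}(\alpha,\mathcal V)\le\frac L{\sqrt t}+B\mu(T>d')^{1/2}+Be^{-m}=\frac{L+o(1)}{\sqrt t}. \tag{2.8}$$

To bound $\dim\mathcal V$ we may work with functions of the first $D$ coordinates. Factor

$$\Pi\chi=\big(\Pi e^{b\mathcal G/(2m)}\big)\,U\,\big(e^{T/(2m)}\chi\big),\qquad U=e^{-b\mathcal G/(2m)}e^{-T/(2m)}.$$

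The outer factors have norms at most $e^{d/(2m)}$ and $e^{d'/(2m)}$. The operator $U^*U$ is the tensor product of the operators

$$A_j=e^{-c_j\xi_j^2/(2m)}\,e^{-y_j\mathcal N_j}\,e^{-c_j\xi_j^2/(2m)}.$$

By the choice of $c_j$, the kernel of $A_j$ is $e^{y_j/2}$ times (2.7) with $z=\sinh y_j$ and $w=w_j$. Hence

$$\log\operatorname{tr}A_j^m=u_j\tanh u_j-\log(2\sinh u_j)=\eta(u_j)-\frac{2u_j}{\sinh2u_j}.$$

The sum of the $2m$th powers of the singular values of $\Pi\chi$ is at least $e^{-2m^2}\dim\mathcal V$. By the factorization it is at most $e^{d+d'}\prod_j\operatorname{tr}A_j^m$. Thus

$$\log\dim\mathcal V\le2m^2+d+d'+\mathcal E-2d+o(1)=\mathcal E+o(d).$$

Now estimate the coefficient of each element $\psi$ of an orthonormal basis of $\mathcal V$ by $n^{-1}\sum_iY_i\psi(X_i)$. The risk of this estimator is at most

$$\operatorname{dist}(\alpha,\mathcal V)^2+(B^2+\sigma^2)\frac{\dim\mathcal V}n.$$

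The last term is $O(e^{-\epsilon d})=o(1/t)$ for some $\epsilon>0$. Together with (2.8), this proves (II).

(III) In case (a), put $k=(\lambda/b)^{1/a}$ and let $k\to\infty$. Define $u(x)$ by $2u\tanh u=x^a$. The functions $\eta(u)$, $u/\sinh2u$ and $u^2/\sinh^2u$ are decreasing, decay exponentially at infinity and grow at most logarithmically at $0$. For each such function $\psi$, comparison with Riemann sums gives

$$\sum_j\psi(u_j)\sim k\int_0^\infty\psi(u(x))\,dx.$$

Along the curve $x^a=2u\tanh u$ we have

$$\frac u{\sinh2u}=\frac{x^a}{4\sinh^2u},\qquad-\eta'(u)=\frac u{\sinh^2u}=-x^a\frac d{du}\frac1{4\sinh^2u}.$$

Integration by parts therefore gives $\mathcal E\sim kI_a$ and $d\sim kI_a/(a+1)$. So (2.6) holds, and

$$t=\frac db\sim\frac{\mathcal E^{a+1}}{(a+1)I_a^a\lambda}.$$

Apply (I) and (II) with $k=(1\pm\epsilon)(\log n)/I_a$, and let $\epsilon\to0$.

In case (b), all the $u_j$ equal some $u$. Choose it so that $\mathcal E=p\eta(u)=(1\pm\epsilon)\log n$. Since $\log n=O(p)$, $u$ is bounded away from $0$, and

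$$\mathcal E\asymp d\asymp ut,\qquad u\asymp\log(e+p/\log n).$$

Thus $t\to\infty$, because $\log p=o(\log n)$. The last sum in (2.6) equals $4u^2t=O(\mathcal E^2/t)$, so (2.6) holds. As $u$ varies, the derivative of $\log t$ with respect to $\log\mathcal E$ is $\mathcal E/d=O(1)$. The factor $1\pm\epsilon$ therefore changes $t=p/(4\sinh^2u)$ by a factor $1+O(\epsilon)$. Apply (I) and (II), and let $\epsilon\to0$. □

**Proof of Theorem 1.7.** Let $\varphi$ be $F$ minus its projection in $L^2(\mu)$ on the polynomials of degree less than $k$. Put $s=h^2$, let $g$ be bounded and write $G=Kg$. Bessel's inequality for the Hermite expansion of $z\mapsto g(x+hz)$ gives

$$s^k|\nabla^kG(x)|^2\le k!\,K(g^2)(x).$$

Choose a polynomial $P$ of degree less than $k$ with $E\nabla^j(G-P)(X)=0$ for $0\le j<k$; this is a triangular linear system. Applying (F1) $k$ times gives

$$\|G-P\|_\mu^2\le v^kE|\nabla^kG(X)|^2\le k!\,(v/s)^k\|g\|_\nu^2.$$

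Since $\langle K^*\varphi,g\rangle_\nu=\langle\varphi,G-P\rangle_\mu$, it follows that $q(s)\le k!\,(v/s)^k\|\varphi\|_\mu^2$.

Apply Lemma 2.1 with $A=\|\varphi\|_\mu$ and $m=\lfloor k\log(s/v)-\log k!\rfloor$, and let $s\to\infty$. Then $q(s)\to0$ and $\ell(s)/m\to v/k$, so

$$\|\varphi\|_\mu^2=\langle\varphi,F\rangle_\mu\le5L(v/k)^{1/2}\|\varphi\|_\mu.\qquad\square$$
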